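# Designing Robust Private Mean Estimators with Optimal Sample Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $(\epsilon,\delta)$-differentially private estimation of the mean of $\mathcal N(\mu,I_d)$ from adversarially corrupted samples. Known efficient estimators miss the optimal sample complexity by logarithmic factors, and known optimal estimators take time exponential in $d$. We give an estimator with error $\alpha+O(\gamma\log(1/\gamma))$ under $\gamma$-corruption that uses
$$n=O\left(\frac d{\alpha^2}+\frac d{\alpha\epsilon}+\frac{\log(1/\delta)}{\epsilon}\right)$$
samples. For $\delta\le\epsilon^2/d$ this is optimal up to a constant factor, even without corruption. The estimator is private on every input, needs no bound on $\mu$, and extends to symmetric sub-Gaussian distributions. It runs in time $\mathrm{poly}(n,d,1/\delta)$, which is polynomial in the usual regime $\delta\ge n^{-O(1)}$.

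## 1 Introduction

### 1.1 Background and Problem Statement

Robustness and privacy both limit the influence of a few records. Dhar and Huang [1] proposed to obtain both by adding Gaussian noise to the spectral filter of [2]. Their main theorem asserts that this gives a robust, private mean in polynomial time. Their noise has norm of order $\sqrt{d\gamma\log(1/\delta)}/\epsilon$, and their sensitivity bound is established only for typical samples.

Later work achieved privacy on all inputs with much smaller error. The strongest efficient guarantee we know for this problem is due to Hopkins, Kamath, Majid and Narayanan [3, Theorem 5.2]. They obtain error $\alpha+\tilde O(\gamma)$ from
$$\tilde O\left(d/\alpha^2+d/(\alpha\epsilon)+\log(1/\delta)/\epsilon\right)$$
samples. We ask whether an efficient estimator can avoid the hidden factors in the sample size.

Both standard approaches lose such a factor. Gaussian noise pays $\sqrt{\log(1/\delta)}$. Reductions from privacy to robustness inherit the $\sqrt{\log(1/\alpha)}$ overhead of efficient robust estimation, which statistical query lower bounds indicate is unavoidable [4].

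Our contributions are as follows.

- We remove all logarithmic overhead from the sample complexity, in time $\mathrm{poly}(n,d,1/\delta)$. Theorem 4.3 gives, with probability $0.99$, error
$$O\left(\sqrt{\frac dn}+\frac d{\epsilon n}+\sqrt{\Big(\gamma+\frac d{\epsilon n}\Big)\gamma\log\frac1\gamma}\right).$$
- We construct a filtered score whose global sensitivity is $4/n$ in every dimension. On corrupted samples it is nearly linear, and a quadratic penalty on the scale of the target error makes it concave.
- Without symmetry, we obtain error $O(\sqrt{d/n}+\eta\sqrt{\log(1/\eta)})$, where $\eta=\gamma+d/(\epsilon n)$, for every identity-covariance sub-Gaussian distribution.

The main idea is to clip one-dimensional projections at a constant number of standard deviations when privacy dominates the error. This alters a constant fraction of the clean projections, but symmetry cancels their contribution to the curvature of the score. We do not know how to certify this cancellation efficiently. We therefore use a sampler that needs concavity only for accuracy.

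### 1.2 Related and Prior Work

**Robust Statistics.** Efficient high-dimensional robust estimation began with [2, 5]. Our weight constraint is the packing program of Cheng, Diakonikolas and Ge [6], and our coarse score smooths its dual. Damping observations by an influence function is classical [7]. Symmetry was used for efficient robust estimation in [8].

**Differential Privacy.** Gaussian-noise estimators such as [9] pay $d\sqrt{\log(1/\delta)}/(\alpha\epsilon)$ samples, and the robust estimator of [10] has a $d^{3/2}$ term. Sum-of-squares exponential mechanisms [11, 3] are optimal up to logarithms, while the inefficient reduction of [3, 12] avoids those logarithms. Recent work treats Bayesian estimation [13] and sparse and list-decodable means [14]. From [11, 3] we borrow two ideas: charging for discarded points to bound sensitivity, and improving a center through repeated exponential mechanisms.

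Privacy of Markov chain samplers is studied in [15, 16, 17]. Our sampling lemma combines simulated tempering [18], level-by-level estimation of normalizers [19], comparison of Dirichlet forms, and Propose-Test-Release [20].

## 2 Preliminaries

Norms are Euclidean or spectral, and $\mathbb B$ is the unit ball. We assume exact real arithmetic and exact uniform and Laplace random variables. Running times suppress a polynomial dependence on the bit length of the input.

### 2.1 Differential Privacy

Datasets in $(\mathbb R^d)^n$ are *adjacent* if they differ in one entry.

**Definition 2.1.** An algorithm $\mathcal M$ is $(\epsilon,\delta)$-private if $\Pr[\mathcal M(X)\in E]\le e^\epsilon\Pr[\mathcal M(X')\in E]+\delta$ for all adjacent $X,X'$ and all events $E$. The *sensitivity* of a statistic is its largest change between adjacent datasets.

We use the Laplace mechanism, the exponential mechanism, and additivity of privacy parameters under adaptive composition [21]. The following lower bound is known.

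**Fact 2.2.** Let $\epsilon,\alpha\le1$ and $\delta\le\epsilon^2/d$. An $(\epsilon,\delta)$-private estimator with error at most $\alpha$ with probability $0.99$ on every $\mathcal N(\mu,I)$ needs $\Omega(d/\alpha^2+d/(\alpha\epsilon)+\log(1/\delta)/\epsilon)$ samples.

The first term is classical and the third is from [22]. The second is the fingerprinting bound [9, 23], recalled in this form in Appendix A.5.

### 2.2 Robust High-Dimensional Mean Estimation

Clean points are $\mu+g_i$, where the $g_i$ are independent copies of a vector $g$. We assume $\mathbb Eg=0$, $\mathbb Egg^\top=I$, and $\|\langle g,u\rangle\|_{\psi_2}\le\nu$ for all unit $u$, with $\nu$ a known constant. Constants $C,c>0$ depend only on $\nu$ and may change between lines. The distribution is *symmetric* if $g$ and $-g$ have the same law.

**Definition 2.3.** A sample is *$\gamma$-corrupted* if an adversary, after seeing it, replaces at most $\gamma n$ points.

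For a failure probability $\beta$, put
$$m=d+\log(1/\beta),\qquad s=\sqrt{m/n},\qquad \eta=\gamma+\frac m{\epsilon n}.$$
Throughout we assume
$$0<\epsilon\le1,\qquad 0<\delta\le\beta\le\tfrac12,\qquad 0\le\gamma\le c,\qquad n\ge C\,\frac{d+\log(1/\delta)}\epsilon. \tag{1}$$
The model of [1] replaces a binomial number of points. With probability $1-\beta$ this number is at most $(2\gamma+Cs^2)n$, which changes our error bounds only by a constant factor.

The Appendix defines *good* clean samples and shows that they occur with probability at least $1-\beta/4$.

## 3 Robustness Error Guarantees

Fix an odd, piecewise polynomial $C^3$ function $\phi:\mathbb R\to[-1,1]$ with three bounded derivatives and $\phi(t)=t$ for $|t|\le1/2$. For $0<\rho\le1$ define
$$H(v)=\mathbb E\big[\phi''(\langle g,v\rangle)gg^\top\big],\qquad \vartheta(\rho)=\sup_{\|v\|\le\rho}\|H(v)\|.$$
Since $\phi''$ is odd, $\vartheta=0$ for symmetric distributions. In general, Cauchy–Schwarz and the sub-Gaussian tail bound give $\vartheta(\rho)\le Ce^{-c/\rho^2}$.

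Given a center $z$ and a radius $r\le400$, write $a_i=x_i-z$. For a large constant $C_0$, define
$$W=\Big\{w\in[0,1]^n:\ \frac1n\sum_iw_ia_ia_i^\top\preceq(1+C_0r)I\Big\},$$
$$S_X(v)=\min_{w\in W}\ \frac1n\sum_i\big[w_i\phi(\langle a_i,v\rangle)+3(1-w_i)\big].$$
For each $v$ this is a semidefinite program. The next three lemmas are proved in the Appendix.

**Lemma 3.1.** For every $v$, the statistic $S_X(v)$ has sensitivity at most $4/n$. For every $X$, the function $S_X$ is $C$-Lipschitz with values in $[-1,3]$.

In Lemmas 3.2 and 3.3, $X$ is a $\gamma$-corruption of a good sample, and $\max\{\|\mu-z\|,s,\vartheta(\rho)\}\le r\le400$.

**Lemma 3.2.** For $\|v\|\le\rho$, we have $|S_X(v)-\langle\mu-z,v\rangle|\le C(\gamma+s\rho+r\rho^2)$.

**Lemma 3.3.** If $\lambda\ge C(r+\gamma\log(1/\gamma))$, then $S_X(v)-\frac\lambda2\|v\|^2$ is concave on $\rho\mathbb B$.

For a sufficiently large constant $K$, now set
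$$r_0=\begin{cases}K^2\big(s+\eta+\sqrt{\eta\gamma\log(1/\gamma)}\big)&\text{in the symmetric case},\\ K^2\big(s+2\eta\sqrt{\log(1/\eta)}\big)&\text{in general},\end{cases}\qquad \rho=\frac{K\eta}{r_0}. \tag{2}$$

**Theorem 3.4.** Let $X$ be a $\gamma$-corruption of a good sample, let $r_0\le r\le400$, and let $\|\mu-z\|\le r$. Put $y^*=(\mu-z)/r$. Then $G(y)=S_X(\rho y)-\frac{\rho r}2\|y\|^2$ is concave on $\mathbb B$, and for $y\in\mathbb B$,
$$\Big|G(y)-\frac{\rho r}2\big(\|y^*\|^2-\|y-y^*\|^2\big)\Big|\le\frac{\rho r}{100}.$$

*Proof.* Either choice in (2) gives
$$\rho\le1/K,\qquad s\le r/K^2,\qquad \gamma\le\rho r/K,\qquad \rho\gamma\log(1/\gamma)\le r/K^3.$$
In the general case we also have $\rho^{-2}\ge K^2\log(1/\eta)$, so $\vartheta(\rho)\le C\eta\le r$. Apply Lemma 3.2, and Lemma 3.3 with $\lambda=r/\rho$. ∎

**Corollary 3.5.** In this setting, let $y$ have density proportional to $e^{bG}$ on $\mathbb B$, with $b>0$. Then
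$$\Pr\big[\|z+ry-\mu\|>r/2\big]\le8^de^{-b\rho r/14}.$$

*Proof.* The ball $\frac78y^*+\frac18\mathbb B$ lies in $\mathbb B$, has relative volume $8^{-d}$, and lies within distance $1/4$ of $y^*$. On this ball, $G$ exceeds its value at any $y$ with $\|y-y^*\|>1/2$ by at least $(\frac18-\frac1{32}-\frac1{50})\rho r\ge\rho r/14$. ∎

## 4 Differentially Private Robust Mean Estimation

We need two subroutines, both constructed in the Appendix. Each may return a failure symbol $\bot$.

**Lemma 4.1 (`Coarse`).** Under (1), there is a polynomial-time $(\epsilon,\delta)$-private algorithm that, on any $\gamma$-corruption of a good sample, returns $z$ with $\|z-\mu\|\le200$ with probability at least $1-\delta$.

**Lemma 4.2 (`Sample`).** Let $\epsilon\le1$, $\delta\le1/2$, and let $M\ge1$ be an integer. Let $F_X:\mathbb B\to[-M,M]$ be measurable, with $\|F_X-F_{X'}\|_\infty\le\epsilon/1000$ for adjacent datasets. There is an $(\epsilon,\delta)$-private algorithm that uses $\mathrm{poly}(d,M,1/\epsilon,1/\delta)$ operations and evaluations of $F_X$ on every input. If $F_X$ is uniformly within $1$ of a concave $M$-Lipschitz function, its output is within total variation distance $\delta$ of the density proportional to $e^{F_X}$.

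Let $\tilde S_X$ be a deterministic evaluation of $S_X$ with additive error at most $1/n$.

> **Algorithm 1: `Optimal-DP-Robust-Mean`**
>
> 1. Set $r_0,\rho$ by (2). Let $L\ge0$ be the least integer with $2^Lr_0\ge200$.
> 2. Let $z$ be the output of `Coarse` with parameters $(\epsilon/2,\delta/2)$.
> 3. For $\ell=L,L-1,\dots,1$:
>    - Set $r=2^\ell r_0$, $\ \epsilon_\ell=2^{-\ell/2}\epsilon/5$, and $\delta_\ell=2^{-\ell}\delta/8$.
>    - Using center $z$ and radius $r$, define $F_X(y)=\frac{\epsilon_\ell n}{6000}\big(\tilde S_X(\rho y)-\frac{\rho r}2\|y\|^2\big)$.
>    - Obtain $y$ from `Sample` with parameters $(\epsilon_\ell,\delta_\ell)$, and set $z\leftarrow z+ry$.
> 4. Return $\hat\mu=z$. If any subroutine fails, return $\bot$.

**Theorem 4.3.** Under (1), Algorithm 1 is $(\epsilon,\delta)$-private and runs in time $\mathrm{poly}(n,d,1/\delta)$ on every input. On a $\gamma$-corrupted sample from a symmetric distribution as in Section 2.2, with probability at least $1-\beta$,
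$$\|\hat\mu-\mu\|\le C\left(\sqrt{\frac mn}+\frac m{\epsilon n}+\sqrt{\Big(\gamma+\frac m{\epsilon n}\Big)\gamma\log\frac1\gamma}\right).$$
Without symmetry, the second choice in (2) gives error at most $C(s+\eta\sqrt{\log(1/\eta)})$.

*Proof.* Fix the previously released center $z$. By Lemma 3.1, $\tilde S_X$ has sensitivity at most $6/n$, so $F_X$ has sensitivity at most $\epsilon_\ell/1000$. Lemma 4.2 therefore applies with $M=\lceil Cn\rceil$. Since $\sum\epsilon_\ell\le\epsilon/2$ and $\sum\delta_\ell\le\delta/2$, composition gives privacy. The running time follows from $1/\epsilon\le n$ and $2^L=O(\sqrt n)$.

For accuracy, suppose the clean sample is good and `Coarse` succeeds. These events fail with total probability at most $3\beta/4$. Theorem 3.4 then holds for all admissible centers simultaneously, so the data may be reused across rounds.

Suppose round $\ell$ starts with $\|z-\mu\|\le r$. Then $F_X$ is within $1$ of the concave function $bG$, where $b=\epsilon_\ell n/6000$. Moreover,
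$$b\rho r=b\,2^\ell K\eta\ge c\,2^{\ell/2}Km.$$
By Corollary 3.5 and Lemma 4.2, the round ends with $\|z-\mu\|\le r/2$ except with probability
$$e^28^d\exp(-c\,2^{\ell/2}Km)+\delta_\ell\le2^{-\ell}\beta/4.$$
Summing over rounds, the final error is at most $r_0$ with probability at least $1-\beta$. ∎

**Corollary 4.4.** Let $\alpha\le1$ and $\gamma\le c$. For Gaussian or other symmetric distributions, error $\alpha+O(\gamma\log(1/\gamma))$ is attained with
$$n=O\left(\frac{d+\log(1/\beta)}{\alpha^2}+\frac{d+\log(1/\beta)}{\alpha\epsilon}+\frac{\log(1/\delta)}\epsilon\right).$$
For $\beta=0.01$ and $\delta\le\epsilon^2/d$, this matches Fact 2.2.

*Proof.* Use $\sqrt{\eta\gamma\log(1/\gamma)}\le\eta+\gamma\log(1/\gamma)$ in Theorem 4.3. ∎

## 5 Discussion

The result has two limitations. First, the running time is polynomial in $1/\delta$ rather than $\log(1/\delta)$. It therefore does not supersede [3] for pure privacy or superpolynomially small $\delta$.

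There is evidence that some such restriction is necessary. Take $\gamma=0$, $\beta=\delta=e^{-d}$, and $n=Cd/\epsilon^2$, with $d$ large and $\epsilon\ge d^{-O(1)}$. By group privacy, the estimator keeps its error $O(\epsilon)$ after $d/(4\epsilon)=\Omega(\epsilon n)$ arbitrary replacements, as in [24]. A running time polynomial in $\log(1/\delta)$ for all $\delta$ would thus give efficient robust estimation with error linear in the corruption rate. That is impossible in the statistical query model [4].

Second, the natural target for efficient algorithms is $s+m/(\epsilon n)+\gamma\sqrt{\log(1/\gamma)}$. For symmetric distributions, Theorem 4.3 attains it up to a constant unless $\gamma<m/(\epsilon n)<\gamma\log(1/\gamma)$. In that window it may lose a factor of $O(\log^{1/4}(1/\gamma))$. We do not know whether this loss is necessary.

## 6 Conclusion

For inverse-polynomial $\delta$, the optimal sample complexity of private Gaussian mean estimation is attainable in polynomial time, together with dimension-independent robustness. Whether the same holds for $\delta=\exp(-d^{c})$ remains open.

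## Appendix

**Definition A.1.** The clean sample is *good* if:

1. $\|\frac1n\sum g_i\|\le Cs$ and $\|\frac1n\sum g_ig_i^\top-I\|\le Cs$.
2. For all $p\in[0,1]$ and $b\in[0,1]^n$ with $\sum b_i\le pn$, we have $\|\frac1n\sum b_ig_ig_i^\top\|\le C(s+p\log(e/p))$.
3. For all $v\in\mathbb B$, we have $\|\frac1n\sum\phi''(\langle g_i,v\rangle)g_ig_i^\top-H(v)\|\le Cs$.

By (1), we may assume that the bound $Cs$ in condition 1 is at most $1$.

**Lemma A.2.** The clean sample is good with probability at least $1-\beta/4$.

*Proof.* For any fixed set $J$ of $k$ indices, [25, Theorem 4.6.1] gives
$$\Big\|\sum_{i\in J}(g_ig_i^\top-I)\Big\|\le C\big(\sqrt{k(d+x)}+d+x\big)$$
with probability at least $1-2e^{-x}$. Together with the usual net bound for the sub-Gaussian vector $\sum g_i$, this gives condition 1.

For condition 2, take $x=2k\log(en/k)+m+4$ and a union bound over all $J$. The vector $b$ is a convex combination of indicators of sets of size at most $\lceil pn\rceil$. The resulting bound is $C(m/n+p\log(e/p)+\log(en)/n)$, and $\log(en)/n\le2s$.

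For condition 3, it suffices to bound the quadratic form at each $u$ in a $1/4$-net of the sphere of size $9^d$. Put $\psi_v(g)=\phi''(\langle g,v\rangle)\langle g,u\rangle^2$, so that $\psi_0=0$. Since $\phi''$ is bounded and Lipschitz, for $\|v-v'\|\le t$ and integers $q\ge2$,
$$\mathbb E|\psi_v-\psi_{v'}|^q\le C^q\,\mathbb E\big[\langle g,v-v'\rangle^2\langle g,u\rangle^{2q}\big]\le t^2C^qq!.$$
By Bernstein's inequality, the centered empirical mean of this increment has absolute value at most $C(t\sqrt{x/n}+x/n)$ with probability $1-2e^{-x}$.

Take $2^{-k}$-nets of $\mathbb B$ of size at most $(3\cdot2^k)^d$, for $0\le k\le k_0=\lceil\log_2s^{-2}\rceil$, starting from $\{0\}$. Link each net point to a nearest point of the preceding net. The choice $x=Ckm$ at level $k$ allows a union bound over all links and all $u$. On the finest net the deviation is then at most $C(s+k_0^2s^2)\le Cs$.

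It remains to treat $\|v-v'\|\le s^2$. By condition 1, at most $2s^2n$ indices have $|\langle g_i,v-v'\rangle|>s$. By condition 2, they contribute at most $Cs$ to the empirical mean of $|\psi_v-\psi_{v'}|$. The other indices contribute at most $Cs$ because $\phi''$ is Lipschitz. The expectation changes by at most $Cs^2$. ∎

We also use the following mixing bound.

**Fact A.3** [26]. If $F$ is concave and $M$-Lipschitz on $\mathbb B$, the Metropolis ball walk for the density proportional to $e^F$, with step radius $a=\min\{(d+1)^{-1/2},M^{-1}\}$, has conductance $\Omega(a/\sqrt{d+1})$.

By Cheeger's inequality, this walk has Poincaré constant $O(d(d+M^2))$. Perturbing $F$ uniformly by at most $1$ changes variances and Dirichlet forms by constant factors, so the same bound persists.

### A.1 Proof for Lemma 3.1

Take a minimizer $w$ for $X$, and set to zero the weight of the entry at which $X'$ differs. The new weights are feasible for $X'$. One summand changes from at least $-1$ to $3$, so $S_{X'}\le S_X+4/n$. Exchanging $X$ and $X'$ gives the sensitivity bound.

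Every summand lies in $[-1,3]$. For $w\in W$ and unit $u$, Cauchy–Schwarz gives $\frac1n\sum w_i|\langle a_i,u\rangle|\le\sqrt{1+C_0r}$. Hence $S_X$ is a minimum of $C$-Lipschitz functions. ∎

### A.2 Proofs for Lemmas 3.2 and 3.3

Write $\tilde a_i=g_i+\mu-z$ for the centered clean points, and put $f(v)=\frac1n\sum\phi(\langle\tilde a_i,v\rangle)$. For unit $u$ and $\|v\|\le\rho$,
$$\big|\phi''(\langle\tilde a_i,v\rangle)\langle\tilde a_i,u\rangle^2-\phi''(\langle g_i,v\rangle)\langle g_i,u\rangle^2\big|\le C\big(r\langle g_i,u\rangle^2+r|\langle g_i,u\rangle|+r^2\big).$$
Conditions 1 and 3, with $s,\vartheta(\rho)\le r\le400$, therefore give
$$\|\nabla^2f(v)\|\le Cr,\qquad\Big\|\frac1n\sum\tilde a_i\tilde a_i^\top-I\Big\|\le C_0r. \tag{3}$$
The second inequality fixes $C_0$. It shows that the indicator $w^*$ of the unreplaced points lies in $W$.

The objective defining $S_X$ equals
$$\frac1n\sum\phi(\langle a_i,v\rangle)+\frac1n\sum(1-w_i)\big(3-\phi(\langle a_i,v\rangle)\big),$$
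and $3-\phi\in[2,4]$. Comparison with $w^*$ shows that $|S_X-f|\le6\gamma$. It also shows that every minimizer lies in
$$W^*=\Big\{w\in W:\sum(1-w_i)\le2\gamma n\Big\},$$
a set that does not depend on $v$.

We have $f(0)=0$ and $\|\nabla f(0)-(\mu-z)\|\le Cs$. Taylor's theorem and (3) now prove Lemma 3.2.

For Lemma 3.3, fix $w\in W^*$ and let $b_i=1-w_iw_i^*$, so that $\sum b_i\le3\gamma n$. The second moments of the lost clean mass and of the surviving outliers are
$$E_-=\frac1n\sum b_i\tilde a_i\tilde a_i^\top,\qquad E_+=\frac1n\sum_{i:\,w_i^*=0}w_ia_ia_i^\top.$$
Condition 2 gives $\|E_-\|\le C(r+\gamma\log(1/\gamma))$. Feasibility of $w$ and (3) give
$$0\preceq E_+=\frac1n\sum w_ia_ia_i^\top-\frac1n\sum\tilde a_i\tilde a_i^\top+E_-\preceq2C_0rI+E_-.$$
For this $w$, the Hessian of the objective in $v$ differs from $\nabla^2f$ by at most $\|\phi''\|_\infty(\|E_-\|+\|E_+\|)$. Its norm is thus at most $\lambda$ throughout $\rho\mathbb B$. So $S_X(v)-\frac\lambda2\|v\|^2$ is a minimum over $W^*$ of concave functions, and is concave. ∎

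### A.3 Proof for Lemma 4.1

For a scale $A>0$, define
$$T_A(\theta)=\max_{\Lambda\succeq0,\ \operatorname{tr}\Lambda\le1}\ \frac1n\sum_i(1-e^{-q_i}),\qquad q_i=\frac{(x_i-\theta)^\top\Lambda(x_i-\theta)}{A^2}.$$
This is a concave maximization, so it can be evaluated efficiently. It has sensitivity $1/n$ and satisfies $T_{2A}\le T_A\le4T_{2A}$.

The function $\chi(t)=\sqrt{1-e^{-t^2}}$ is increasing and at most $t$. It is subadditive because $\chi(t)/t$ decreases. Minkowski's inequality gives
$$\big|\sqrt{T_A(\theta)}-\sqrt{T_A(\theta')}\big|\le\chi(\|\theta-\theta'\|/A)\le\sqrt{T_A(\theta)}+\sqrt{T_A(\theta')}. \tag{4}$$
For the right inequality, take $\Lambda$ to be the projection onto $\theta-\theta'$.

For fixed $\Lambda$, the Hessian of $1-e^{-q_i}$ in $\theta$ is at least $2e^{-q_i}(1-2q_i)\Lambda/A^2$. Also $e^{-q}(1-2q)\ge1-3(1-e^{-q})$, since $e^q\ge1+q$. Averaging over $i$ and maximizing over $\Lambda$ shows that $T_A$ is convex on every convex set on which $T_A\le1/3$.

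**Search.** Let $R=200$ and $t_0=1/1600$. Start with $\theta=x_1$ and a scale $A=2^kR\ge20\max_i\|x_i-x_1\|$, where $k\ge0$. Then $\sqrt{T_A(\theta)}\le1/20$.

Whenever this inequality holds, (4) shows that the ball $B(\theta,A/2)$ contains a global minimizer and that $T_A\le1/3$ on it. Convex minimization thus yields a new $\theta$ and a number $\hat t$ with
$$T_A(\theta)\le\hat t\le\min T_A+1/n.$$
If $\hat t>t_0$, abort. Otherwise finish if $A=R$, and halve $A$ and repeat if $A>R$. After halving, $\sqrt{T_A(\theta)}\le1/20$ holds again.

Let $t=\min(\hat t,t_0)$ for the last $\hat t$. This is within $1/n$ of $\min(\min T_R,t_0)$, so it has sensitivity at most $3/n$.

**Release.** Return $\bot$ if the search aborted or if $t+\mathrm{Lap}(6/(\epsilon n))>t_0/2$. Otherwise sample from the density proportional to $e^{-\epsilon nT_R/4}$ on $B(\theta,R/2)$. This density is log-concave and log-Lipschitz, so Fact A.3 gives total variation error $\delta/100$ in polynomial time.

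**Privacy.** If the search aborts on either of two adjacent datasets, both have $t\ge t_0-3/n$. By (1), both return $\bot$ with probability at least $1-\delta$.

Otherwise, (4) and the sensitivity of $T_R$ show that the two centers are within $R/4$ of each other. By (4) again, $T_R\ge0.04$ outside $B(\theta,R/4)$, while $T_R\le0.01$ on $B(\theta,R/20)$. The target mass outside $B(\theta,R/4)$ is therefore at most $10^de^{-0.03\epsilon n/4}\le\delta/100$.

So each target is within $\delta/100$ of its conditioning on the intersection of the two sampling balls. The conditioned densities have ratio within $e^{\pm\epsilon/2}$. The Laplace test costs another $\epsilon/2$, which proves privacy.

**Accuracy.** On a corrupted good sample, $T_R(\mu)\le\gamma+2/R^2\le t_0/4$. The search does not abort, and the test passes with probability at least $1-\delta$. By (4), $\|\theta-\mu\|\le R/4$, so the output is within $R$ of $\mu$. ∎

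### A.4 Proof for Lemma 4.2

Put $\xi=\epsilon/1000$, $p=\delta/100$, and $\zeta=\xi p^2$. Let $dy$ be the uniform probability measure on $\mathbb B$, and write $F=F_X$. A data-independent, inverse-polynomial parameter $\kappa\le1$ is fixed in Step 5.

**Step 1: the chain.** At stage $j\in\{0,\dots,M\}$ we have positive numbers $Z_0=1,Z_1,\dots,Z_j$. Let $\pi$ be the measure on $\{0,\dots,j\}\times\mathbb B$ with density $\pi_k(y)=e^{kF(y)/M}/Z_k$ on level $k$.

From $(k,y)$, the chain proposes one of three moves, each with probability $1/3$: a ball step with the radius of Fact A.3, level $k+1$, or level $k-1$. A proposal of level $-1$ kills the chain. Other proposals outside the state space are rejected, and the rest follow the Metropolis rule for $\pi$.

The resulting sub-Markov kernel $P$ is self-adjoint on $L^2(\pi)$. Its Dirichlet form $\mathcal E(f,f')=\langle f,(I-P)f'\rangle$ satisfies
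$$\mathcal E(f,f)=\frac12\iint\big(f(a)-f(b)\big)^2\min\{\pi(a),\pi(b)\}\,q(da,db)+\frac13\int f(0,y)^2dy, \tag{5}$$
where $q$ is a symmetric proposal measure independent of the data.

Let $\mathsf T$ be geometric, with $\Pr[\mathsf T=t]=\kappa(1+\kappa)^{-t-1}$ for $t\ge0$. Then $\mathbb EP^{\mathsf T}=\kappa(I-P+\kappa)^{-1}$. The probability $u$ of surviving $\mathsf T$ steps, and its complement $h$, are
$$u=\kappa(I-P+\kappa)^{-1}1,\qquad h=1-u=(I-P+\kappa)^{-1}(I-P)1.$$
A *trial* starts uniformly on level $0$ and runs for $\mathsf T$ steps. Its initial density with respect to $\pi$ is $\mathbf 1_{k=0}=3(I-P)1$. Hence its surviving endpoint has sub-probability law $3\kappa h\pi$. Define
$$D_j=\int hu\,d\pi,\qquad N_j=\int e^{F(y)/M}h(j,y)\pi_j(y)\,dy.$$
A trial survives a second independent geometric time with probability $3\kappa D_j$. Likewise, $3\kappa N_j$ is the expectation of a $[0,e]$-valued function of a trial. Both quantities can thus be estimated by averaging.

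**Step 2: the algorithm.**

1. For $j=0,\dots,M$, compute estimates $\hat D_j,\hat N_j$ and set $Z_{j+1}=Z_j\max(\hat N_j,1/10)$. Use enough trials that, with probability $1-p$, all estimates have additive error at most $\xi\zeta p^2$. Call such estimates *accurate*.
2. Let $t=\log\min\{\zeta,\max(\zeta p^2,\hat D_0,\dots,\hat D_M)\}$. Return $\bot$ if $t+\mathrm{Lap}(1)>\log(\zeta p)$.
3. At stage $M$, toss fair coins until an output is produced. On heads, run a trial and output its point $y$ if it ends alive on level $M$. On tails, output $\bot$ with probability $3\kappa p$.

The last step samples exactly from the normalization of the measure $\sigma$ that has density $h(M,y)\pi_M(y)$ on $\mathbb B$ and mass $p$ at $\bot$.

By Hoeffding's inequality, polynomially many trials suffice for the estimates. Each coin toss ends the last step with probability at least $3\kappa p/2$. The expected running time therefore has a data-independent polynomial bound. We stop with $\bot$ after $1/p$ times that bound, which changes the output law by at most $p$.

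**Step 3: stability.** Primes denote the same objects for an adjacent dataset. Suppose $|\log(Z_k'/Z_k)|\le2\xi$ for all $k\le j$. We claim that
$$D_j'\le e^{28\xi}D_j,\qquad\int|h-h'|\,d\pi\le3D_j. \tag{6}$$

With $\tau=4\xi$, we have $|\pi'/\pi-1|\le\tau$, and the same holds for the weights in (5). Put $\mathcal A=\mathcal E/\kappa$. Since $(I-P)u=\kappa h$,
$$\mathcal A(u,f)=\langle h,f\rangle\quad\text{for all }f,\qquad\mathcal A(u,u)=D_j.$$
Let $\Delta=u'-u=h-h'$. This identity and its primed version give
$$\begin{aligned}\mathcal A'(\Delta,\Delta)+\langle\Delta,\Delta\rangle'&=\langle h,\Delta\rangle'-\mathcal A'(u,\Delta)\\&=\big(\langle h,\Delta\rangle'-\langle h,\Delta\rangle\big)-(\mathcal A'-\mathcal A)(u,\Delta)\\&\le\tau\langle h,|\Delta|\rangle+\tau\sqrt{D_j\,\mathcal A(\Delta,\Delta)}.\end{aligned}$$
Taking absolute values does not increase (5), so
$$\langle h,|\Delta|\rangle=\mathcal A(u,|\Delta|)\le\sqrt{D_j\,\mathcal A(\Delta,\Delta)}.$$
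Thus $Q=\mathcal A(\Delta,\Delta)+\langle\Delta,\Delta\rangle$ satisfies $(1-\tau)Q\le2\tau\sqrt{D_jQ}$, whence $Q\le9\tau^2D_j$. The triangle inequality for $\mathcal A$ now gives
$$D_j'\le(1+\tau)(1+3\tau)^2D_j\le e^{28\xi}D_j.$$
For numbers $h,h'\in[0,1]$ we have $|h-h'|\le(h-h')^2+h(1-h)+h'(1-h')$. Integrating gives $\int|h-h'|\,d\pi\le Q+D_j+D_j'/(1-\tau)\le3D_j$. This proves (6).

**Step 4: privacy.** Fix any accurate estimates for $X$ and any accurate estimates for $X'$. The hypothesis of Step 3 holds for $j=0$. Whenever it holds at stage $j$, (6) and symmetry show that $\max(\hat D_j,\zeta p^2)$ and $\max(\hat D_j',\zeta p^2)$ have ratio within $e^{\pm30\xi}$.

Suppose also that $j<M$ and $\hat D_j,\hat D_j'<\zeta$. Then $D_j\le2\zeta$, and
$$Z_j'N_j'=\int e^{(j+1)F'(y)/M}h'(j,y)\,dy\le e^\xi Z_j(N_j+3eD_j).$$
Including the estimation errors and using $20\zeta\le\xi/10$,
$$Z_j'\hat N_j'\le e^\xi Z_j(\hat N_j+20\zeta)\le e^{2\xi}Z_{j+1}.$$
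Also $Z_j'/10\le e^{2\xi}Z_{j+1}$. By symmetry, the hypothesis of Step 3 holds at stage $j+1$ with the same constant. There are now two cases.

- Some $\hat D_j$ or $\hat D_j'$ is at least $\zeta$. The comparison at the first such stage gives $t,t'\ge\log\zeta-30\xi$. Both runs then return $\bot$ with probability at least $1-p$.
- Otherwise the induction reaches stage $M$, and $|t-t'|\le30\xi$. By (6), $\sigma'(E)\le e^{3\xi}(\sigma(E)+6\zeta)$ for every event $E$, and conversely. Both total masses are at least $p$, so their ratio is within $e^{\pm4\xi}$. The normalized measures therefore satisfy the $(7\xi,p)$ privacy inequality.

In both cases the output laws satisfy the $(37\xi,2p)$ privacy inequality. This is preserved by averaging over accurate estimates. Inaccurate estimates and the time limit change each output law by at most $2p$. The algorithm is therefore $(37\xi,10p)$-private, and hence $(\epsilon,\delta)$-private.

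**Step 5: accuracy.** Suppose $F$ is within $1$ of a concave $M$-Lipschitz function and all estimates are accurate. We show by induction that every level has $\pi$-mass in $[1/2,2]$. Level $0$ has mass $1$.

Assume the claim through level $j$. For $k<j$ we have $Z_{k+1}/Z_k\in[1/10,6]$, so $\pi_k$ and $\pi_{k+1}$ are within a constant factor of each other. Let $\bar f_k$ be the mean of $f$ on level $k$ under the normalized $\pi_k$. Fact A.3 gives
$$\int\big(f(k,y)-\bar f_k\big)^2\pi_k(y)\,dy\le\mathrm{poly}(d,M)\,\mathcal E(f,f).$$
Next write
$$\bar f_{k+1}-\bar f_k=\big(\bar f_{k+1}-f(k+1,y)\big)+\big(f(k+1,y)-f(k,y)\big)+\big(f(k,y)-\bar f_k\big).$$
Square this and integrate against $\min(\pi_k,\pi_{k+1})$, whose mass is bounded below by a constant. By (5), we obtain $(\bar f_{k+1}-\bar f_k)^2\le\mathrm{poly}(d,M)\,\mathcal E(f,f)$. Also $\bar f_0^2\le3\mathcal E(f,f)$. Summing over levels,
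$$\langle f,f\rangle\le\Gamma\,\mathcal E(f,f)$$
for a fixed polynomial $\Gamma=\Gamma(d,M)\ge1$ that does not depend on $\kappa$.

Apply this to $u$. Since $\pi$ has mass at most $2(M+1)$,
$$\Big(\int u\,d\pi\Big)^2\le2(M+1)\Gamma\kappa D_j\le2(M+1)\Gamma\kappa\int u\,d\pi.$$
Choose $\kappa=\zeta p^2/(4(M+1)\Gamma)$. Then $D_j\le\int u\,d\pi\le\zeta p^2/2$, so $\hat D_j\le\zeta p^2$. Moreover, $\hat N_j$ is within $1/100$ of $N^*=\int e^{F/M}\pi_j\,dy\ge1/(2e)$. Level $j+1$ therefore has mass $N^*/\hat N_j\in[1/2,2]$, completing the induction.

It follows that $t=\log(\zeta p^2)$, so the test fails with probability $p/2$. The measure $\sigma$ is within $2p$ in $L^1$ of $\pi_M\,dy$, which has mass at least $1/2$ and is proportional to $e^F$. The total variation error from all sources is at most $20p\le\delta$. ∎

### A.5 The Middle Term of Fact 2.2

We recall the standard fingerprinting argument. Let $R=10\alpha$ and $\mu\sim\mathcal N(0,R^2I/d)$. Let $\Pi$ be the projection onto $R\mathbb B$, and let $\theta$ be the projected estimate.

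The inequality $t\min(t,1)\ge t^2-t^3/4$ and the bound $\mathbb E\|\mu\|^3\le\sqrt3R^3$ give $\mathbb E\langle\Pi\mu,\mu\rangle\ge R^2/2$. Accuracy gives $\mathbb E\|\theta-\Pi\mu\|^2\le0.05R^2$. Hence $\mathbb E\langle\theta,\mu\rangle\ge R^2/4$. With $A_i=\langle\theta,x_i-\mu\rangle$, integration by parts in $\mu$ yields
$$\sum_i\mathbb EA_i=\frac d{R^2}\,\mathbb E\langle\theta,\mu\rangle\ge\frac d4.$$

Define $A_i'$ in the same way, but compute $\theta$ with $x_i$ replaced by an independent copy. Then $\mathbb EA_i'=0$ and $\mathbb E|A_i'|\le R$, and both variables have second moment at most $R^2d$. Apply the privacy inequality to their tails up to $T=Rd/\epsilon$, and Chebyshev's inequality beyond $T$. This gives
$$\mathbb EA_i\le2\epsilon R+2\delta T+2R^2d/T\le6\epsilon R.$$
Therefore $n\ge d/(240\alpha\epsilon)$. ∎
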